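\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem{sdef}{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{snot}{Notation}{\bfseries}{\rmfamily}

\newcommand{\BD}{\mathrm{BD}}
\newcommand{\BDi}{\mathrm{BD}^{\supset,\mathsf{F}}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\BarS}{\mathrm{Bar}}
\newcommand{\Hig}{\mathrm{Hig}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\vn}{\mathsf{n}}
\newcommand{\ez}{\varepsilon_0}
\newcommand{\www}{\omega^{\omega^\omega}}
\newcommand{\Std}{\mathfrak{N}}
\newcommand{\cat}{{}^\frown}

\titlerunning{On the Need for Implication in Arithmetic over Belnap-Dunn Logic}

\begin{document}

\title{On the Need for Implication in \\ Arithmetic over Belnap-Dunn Logic}
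\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Adding a classical implication connective to first-order Belnap-Dunn logic
yields no new logical consequences between implication-free formulas.
It is shown that this conservativity is lost in the presence of mathematical
induction.
The setting is Peano arithmetic with a classical arithmetical vocabulary and
additional predicate symbols about which nothing is assumed.
An implication-free form of Higman's lemma is provable with the implication
connective and unprovable without it, even from all true arithmetical
sentences.
Of a scale of termination statements indexed by the ordinals below $\ez$, all
are provable with the connective and exactly those below $\www$ without it.
No finite set of implication-free axiom schemas and rules that are sound for
full induction closes the gap.
These results are instances of a dichotomy for the finite-valued first-order
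logics based on a lattice with a prime filter of designated values: either the
ordinary induction rule yields everything that full classical induction
yields, or all of the above failures occur.
A decidable condition on the matrix tells which is the case.
\keywords{Belnap-Dunn logic, implication, induction, conservativity,
Higman's lemma, finite-valued logic}
\end{abstract}

\section{Introduction}
\label{INTRO}

First-order Belnap-Dunn logic, $\BD$, has no implication connective that
satisfies both identity and modus ponens.
In~\cite{Mid23}, Middelburg studies its expansion $\BDi$ with such a
connective and a falsity connective, and proposes it as an underlying logic for
theories that may be inconsistent or incomplete.
His arguments for the added connectives concern expressive power and closeness
to classical logic.
The question addressed here is whether the implication connective is also
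needed to \emph{prove} statements that can be \emph{expressed} without it.

In pure logic it is not, because the matrix of $\BDi$ expands the matrix of
$\BD$.
A theory, however, usually comes with schemas, and a schema gains instances
when a connective is added.
The basic case is induction.
We therefore consider arithmetic in which equations between numbers behave
classically, while additional predicates may have truth-value gaps and gluts.
No axioms are imposed on these predicates.
The theorems of this arithmetic are the pieces of mathematics that can be
applied to arbitrary, possibly inconsistent or incomplete, data.
Whether non-classical logics can retain such applications has been questioned
by Williamson~\cite{Wil18}.

It is shown that $\BD$ does not retain them all.
Consider the following statement about a binary predicate $X$:
\begin{quote}
If for each $i$ there is a $y$ with $X(i,y)$, then there are $s_0,\ldots,s_m$
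with $X(i,s_i)$ for all $i \leq m$ such that, in each list $w_1,\ldots,w_m$ of
words over $\{0,\ldots,s_0\}$ with $|w_i| \leq s_i$, some word is a subsequence
of a later one.
\end{quote}
This form of Higman's lemma is a sequent in which $X$ occurs only positively.
It is a theorem of arithmetic over $\BDi$.
It is not a theorem of arithmetic over $\BD$, over strong Kleene logic K3, or
over the logic of paradox LP, even if all true arithmetical sentences are
added.
Nor is this due to a poor formulation of induction: the implication-free
theorems of arithmetic over $\BDi$ cannot be obtained from finitely many
implication-free schemas and rules that are sound for full induction.

The main result (Corollary~\ref{cor-dichotomy}) determines where this happens
among all finite-valued logics whose conjunction, disjunction, and quantifiers
come from a lattice with a prime filter of designated values.
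The ordinary induction rule has the strength of full classical induction iff,
in every subalgebra of the matrix, non-designation is definable with
parameters.
Every other logic of this kind stops at the same ordinal, $\www$, on a scale of
termination statements that full induction proves up to $\ez$.

The closest earlier work concerns theories of truth.
Halbach and Horsten~\cite{HH06} proved that their non-classical theory PKF has
fewer arithmetical theorems than its classical counterpart KF.
Halbach and Nicolai~\cite{HN18} traced the difference to induction, and
Fischer, Nicolai, and Dopico~\cite{FND23} regained the strength of KF by adding
a conditional.
Those separations depend on the initial sequents that govern the truth
predicate.
In the present setting there are no such sequents and the theories compared
have the same arithmetical theorems, so a different method is required.

The method is to let $X(i,y)$ mean $g(i) \leq y$, for a fast-growing function
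$g$ on a non-standard model of arithmetic.
A positive formula can then confirm that values of $g$ are small, but never
that they are large.
This makes it possible to choose $g$ such that all positive formulas, whatever
their quantifier depth, reduce to a single formula.
A schema restricted to positive formulas is then worth no more than finitely
many of its classical instances.

Sections~\ref{LOGICS} and~\ref{ARITHMETIC} introduce the logics and their
arithmetic.
Section~\ref{BARS} introduces the sequents used to compare the theories.
The dichotomy is established in Section~\ref{DICHOTOMY} and applied to the
expansions of $\BD$ in Section~\ref{EXPANSIONS}.
Section~\ref{CONCLUSIONS} contains further comparisons and open questions.
The construction of $g$ is carried out in Appendix~\ref{MODELS}.

\section{Lattice-Based Logics}
\label{LOGICS}

This section fixes the class of logics considered and the condition that
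divides it.

\subsection{Matrices}

\begin{sdef}
A \emph{lattice-based logic} $L$ is a first-order logic given by:
\begin{itemize}
\item
a finite lattice $V$ of truth values, with least element $\vf$ and greatest
element~$\vt$;
\item
a prime filter $D$ of \emph{designated} values, with $\vt \in D$ and
$\vf \notin D$;
\item
finitely many connectives, each interpreted by an operation on $V$.
\end{itemize}
The connectives include $\mathsf{F}$, $\wedge$, $\vee$, and $\neg$, interpreted
by $\vf$, meet, join, and an operation that interchanges $\vt$ and $\vf$.
The quantifiers $\forall$ and $\exists$ are interpreted by $\inf$ and $\sup$.
\end{sdef}
For non-empty $W \subseteq V$, we have $\inf W \in D$ iff $W \subseteq D$, and
$\sup W \in D$ iff $W \cap D \neq \emptyset$.

In $\BD$, the values are $\vt,\vf,\vb,\vn$, where $\vb$ and $\vn$ are
incomparable and fixed by $\neg$, $D = \{\vt,\vb\}$, and there are no further
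connectives.
Counting $\mathsf{F}$ among the connectives of $\BD$ is harmless, because the
equation $0 = 1$ will have the value $\vf$ anyway.
K3 and LP are the restrictions of $\BD$ to $\{\vt,\vf,\vn\}$ and
$\{\vt,\vf,\vb\}$.
The logic $\BDi$ has one more connective: $a \supset a'$ equals $a'$ if
$a \in D$ and $\vt$ otherwise.

From now on, $L$ is an arbitrary lattice-based logic.

\subsection{Exclusion}

\begin{sdef}
A \emph{subalgebra} is a subset $S$ of $V$ that is closed under all
connectives; in particular $\vt,\vf \in S$.
A \emph{polynomial} of $S$ is a unary function on $S$ that is built from a
variable and elements of $S$ by means of the connectives.
$L$ \emph{defines exclusion} if each subalgebra $S$ has a polynomial $p$ such
that, for all $a \in S$, $p(a) \in D$ iff $a \notin D$.
\end{sdef}
This property of the matrix is decidable, since $V$ is finite.
It holds whenever $L$ has a definable connective $\to$ for which $A \to A$ and
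modus ponens are valid: take for $p(x)$ the disjunction of all $x \to a$ with
$a \in S \setminus D$.
So $\BDi$ defines exclusion.

\begin{lemma}
\label{lem-order}
$L$ does not define exclusion iff there exist a subalgebra $S$ and a preorder
$\sqsubseteq$ on $S$ such that all connectives are monotone, $S \cap D$ is
upward closed, and $a_0 \sqsubseteq a_1$ for some $a_0 \notin D$ and
$a_1 \in D$.
\end{lemma}
\begin{proof}
Given such a preorder, $p(a_0) \in D$ implies $p(a_1) \in D$ for every
polynomial $p$ of $S$.
So $L$ does not define exclusion.

Conversely, let $S$ be a subalgebra without the required polynomial.
Put $a \sqsubseteq a'$ iff $p(a) \in D$ implies $p(a') \in D$ for all
polynomials $p$ of $S$.
Then $S \cap D$ is upward closed, and the connectives are seen to be monotone
by changing one argument at a time.
Suppose that, for all $a \in S \setminus D$ and $a' \in S \cap D$, some
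polynomial $p_{a,a'}$ is designated at $a$ and not at $a'$.
Then $\bigvee_a \bigwedge_{a'} p_{a,a'}$ is designated exactly on
$S \setminus D$, contrary to the choice of $S$.
\qed
\end{proof}

\section{Arithmetic over a Lattice-Based Logic}
\label{ARITHMETIC}

Theories are defined semantically, so that the results do not depend on the
choice of a proof system.

\subsection{Structures and theories}

The language has the symbols $0,1,+,\cdot,=$ and countably many additional
predicate symbols of each arity, among them a binary symbol $X$.

\begin{sdef}
A \emph{structure} consists of a model of classical Peano arithmetic and an
arbitrary $V$-valued interpretation of the additional predicate symbols.
True equations have the value $\vt$ and false equations the value $\vf$.

A \emph{sequent} $\Gamma \Rightarrow \Delta$, with $\Gamma$ and $\Delta$ finite
sets of formulas, \emph{holds} in a structure if every assignment that makes
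all of $\Gamma$ designated makes some member of $\Delta$ designated.
A \emph{model} of a set of sequents is a structure in which they all hold.
A \emph{theory} is a set of sequents that contains every sequent holding in all
of its models.
\end{sdef}

\begin{sdef}
A formula is \emph{arithmetical} if it is built from equations by means of
$\neg,\wedge,\vee,\forall,\exists$.
It is \emph{positive} if it is built from arithmetical formulas and atoms
$X(t,t')$ by means of $\wedge,\vee,\forall,\exists$.
\end{sdef}
A positive formula is designated iff it is classically true when $X$ is read as
the set of pairs at which $X$ has a designated value.
Bounded quantifiers and functions definable in Peano arithmetic can be used in
positive formulas in the usual way.

\subsection{Induction}

The \emph{induction rule} is
\[
\frac{\Gamma, A(x) \Rightarrow A(x+1), \Delta}
     {\Gamma, A(0) \Rightarrow A(x), \Delta}\;,
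\]
where $A$ is any formula of $L$ and $x$ is not free in $\Gamma \cup \Delta$.

\begin{sdef}
A relation on a structure is \emph{definable} if it is the set of tuples at
which some formula of $L$, possibly with parameters, is designated.
The structure is \emph{inductive} if every definable set that contains $0$ and
is closed under successor is the whole domain.
It is \emph{fully inductive} if the same is true of every set that is definable
in classical first-order logic from the definable relations.
\end{sdef}
The sequents that hold in an inductive structure form a theory that is closed
under the induction rule.

\begin{snot}
We write:
\begin{itemize}
\item
$\PA(L)$ for the least theory closed under the induction rule;
\item
$\TA(L)$ for the least theory closed under the induction rule that contains
\emph{true arithmetic}, i.e.\ ${} \Rightarrow A$ for each arithmetical sentence
$A$ true in $\mathbb{N}$;
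\item
$\FI(L)$ for the set of sequents that hold in all fully inductive structures.
\end{itemize}
\end{snot}
So $\FI(L)$ is what a classical observer can establish by induction about the
formulas of $L$.
Clearly $\PA(L) \subseteq \FI(L)$.
Both have exactly the arithmetical theorems of Peano arithmetic, because
constant interpretations of the additional predicate symbols give fully
inductive structures.

Everything derivable from the arithmetical axioms by sound logical rules and
the induction rule belongs to $\PA(L)$.
For $\BDi$, the converse follows from the completeness of the proof system
of~\cite{Mid23}, provided the axioms state that equality is two-valued.
The reason is that, in $\BDi$, a sequent holds iff the universal closure of
$\bigwedge \Gamma \supset \bigvee \Delta$ is designated.

\subsection{Other schemas and rules}

The next definition covers other principles that might be offered in place of
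the induction rule.

\begin{sdef}
A \emph{rule} consists of finitely many sequents as premises, possibly none,
and one sequent as conclusion.
It is \emph{sound for full induction} if the conclusion holds in every fully
inductive structure in which the premises hold.

An \emph{instance} of a rule is obtained, after renaming its variables, as
follows.
Each additional predicate symbol $Y$ is replaced by a formula $A_Y$ of $L$,
whose free variables other than the argument places do not occur in the rule.
Moreover, the same side formulas $\Gamma$ and $\Delta$, in which no variable of
the rule is free, are added to all sequents.
\end{sdef}
The induction rule consists of the instances of the rule with premise
$Y(x) \Rightarrow Y(x+1)$ and conclusion $Y(0) \Rightarrow Y(x)$, which is
sound for full induction.
So is the rule of transfinite induction up to any fixed ordinal below $\ez$,
and so is every member of $\FI(L)$, regarded as an axiom schema.

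\section{Bar Sequents}
\label{BARS}

The sequents introduced in this section say that every infinite sequence of
bounds eventually enters a given set of finite sequences.

\subsection{Hereditary sets}

\begin{snot}
A finite sequence $s$ of natural numbers has length $|s|$ and entries
$s_0,s_1,\ldots$.
Its extension by $n$ is $s \cat n$, and the empty sequence is
$\langle\rangle$.
\emph{Ordinals} are ordinals below $\ez$, coded in a standard way with $0$
coded by $0$.
The symbol $\infty$ is greater than all of them.
\end{snot}

\begin{sdef}
A set $U$ of finite sequences is \emph{hereditary} if $t \in U$ whenever
$s \in U$, $|t| \geq |s|$, and $t_i \leq s_i$ for all $i < |s|$.
For each ordinal $\beta$, let
\[
U^\beta = U \cup
\{s \mid \text{for each $n$ there is a $\gamma < \beta$ with }
s \cat n \in U^\gamma\}\;.
\]
We write $\rk(U,s)$ for the least $\beta$ with $s \in U^\beta$, or $\infty$ if
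there is none.
The \emph{rank} of $U$ is $\rk(U,\langle\rangle)$.
\end{sdef}
Note that $U^0 = U$ and that $U^\beta$ increases with both $U$ and $\beta$.

\begin{sdef}
Let $U$ be a hereditary set given by an arithmetical formula $U(s)$, and let
$\Tot$ be the formula $\forall i\, \exists y\, X(i,y)$.
The \emph{bar sequent} $\BarS(U)$ is
\[
\Tot \;\Rightarrow\;
\exists s\, \bigl(U(s) \wedge \forall i < |s|\; X(i,s_i)\bigr)\;.
\]
\end{sdef}
Both formulas in this sequent are positive.

\subsection{Countdowns and Higman's lemma}

\begin{sdef}
For $\beta > 0$, let $\beta[n]$ be the greatest ordinal below $\beta$ whose
code is at most $n$, and let $0[n] = 0$.
Let $\beta[s] = \beta[s_0][s_1] \cdots [s_{|s|-1}]$.
The \emph{countdown set} of $\alpha$ is
$C_\alpha = \{s \mid \alpha[s] = 0\}$.
\end{sdef}
Since $\beta[n]$ is monotone in $\beta$ and $n$, the set $C_\alpha$ is
hereditary.

\begin{sdef}
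A list of words is \emph{bad} if no word in it is a subsequence of a later one.
A list $w_1,\ldots,w_m$ \emph{fits} the sequence
$\langle s_0,\ldots,s_m \rangle$ if each $w_i$ is a word over
$\{0,\ldots,s_0\}$ of length at most $s_i$.
$\Hig$ is the set of non-empty sequences that no bad list fits.
\end{sdef}
This set is also hereditary, and $\BarS(\Hig)$ is the statement displayed in
Section~\ref{INTRO}.

\begin{proposition}
\label{prop-ranks}
The rank of $C_\alpha$ is at least $\alpha$, and the rank of $\Hig$ is at
least~$\www$.
\end{proposition}
\begin{proof}
We show by induction on $\beta$ that $\alpha[s] > \beta$ implies
$s \notin C_\alpha^\beta$.
Clearly $s \notin C_\alpha$.
If $n$ is the code of $\beta$, then $\alpha[s \cat n] \geq \beta$, so
$s \cat n$ lies in no $C_\alpha^\gamma$ with $\gamma < \beta$.

The subsequence order on the words over $k+1$ letters extends to a well-order
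of type $\omega^{\omega^k}$~\cite{JP77}.
Lists that descend in this well-order are bad, so the tree of bad lists over
$k+1$ letters has rank at least $\omega^{\omega^k}$.
By induction on $\beta$, a bad list that fits some $s \in \Hig^\beta$ with
$s_0 = k$ has rank at most $\beta$ in this tree, because its extension by a
word $w$ fits $s \cat |w|$.
Hence $\rk(\Hig,\langle k \rangle) \geq \omega^{\omega^k}$ for all $k$.
\qed
\end{proof}

\begin{proposition}
\label{prop-full}
$\FI(L)$ contains $\BarS(\Hig)$ and $\BarS(C_\alpha)$ for all $\alpha < \ez$.
\end{proposition}
\begin{proof}
In a fully inductive structure, the sets that are classically definable from
the definable relations form a model of $\mathrm{ACA}_0$.
This theory proves the well-foundedness of each $\alpha < \ez$~\cite{Gen43}, as
well as K\"onig's lemma and Higman's lemma~\cite{Sim09}.
Suppose that $\Tot$ is designated, and let $g(i)$ be the least $y$ for which
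$X(i,y)$ is designated.
If no initial segment of $g$ were in $C_\alpha$, then
$\alpha, \alpha[g(0)], \alpha[g(0)][g(1)], \ldots$ would descend forever.
If none were in $\Hig$, then K\"onig's lemma would give an infinite bad list
over $\{0,\ldots,g(0)\}$.
\qed
\end{proof}

The last part of the following proof is the argument by which transfinite
induction below $\omega^\omega$ is obtained in~\cite{HH06}.

\begin{proposition}
\label{prop-lower}
$\PA(L)$ contains $\BarS(C_\alpha)$ for all $\alpha < \www$.
\end{proposition}
\begin{proof}
Consider the positive formulas
\begin{align*}
Q(\beta,\gamma) &:\quad \forall i\, \exists s\,
 \bigl(\beta[s] \leq \gamma \wedge \forall j < |s|\; X(i+j,s_j)\bigr)\;, \\
J(\xi) &:\quad \forall \gamma\; Q(\gamma + \omega^\xi,\gamma)\;, \\
K(\xi) &:\quad \forall \eta < \xi\; J(\eta)\;.
\end{align*}
In every structure, the following are true of designation:
\begin{enumerate}
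\item[(a)]
$\beta \leq \gamma$ implies $Q(\beta,\gamma)$, by taking $s$ empty;
\item[(b)]
$Q$ is transitive, by concatenation and the monotonicity of $\beta[s]$ in
$\beta$;
\item[(c)]
$\Tot$ and $\forall \beta' < \beta\; Q(\beta',\gamma)$ together imply
$Q(\beta,\gamma)$, by starting $s$ with a $y$ such that $X(i,y)$.
\end{enumerate}
By~(b), the sequent
\[
J(\eta),\, Q(\gamma + \omega^\eta \cdot m,\gamma) \Rightarrow
Q(\gamma + \omega^\eta \cdot (m+1),\gamma)
\]
holds in every structure.
By the induction rule and~(a), $\PA(L)$ therefore contains
$J(\eta) \Rightarrow Q(\gamma + \omega^\eta \cdot m,\gamma)$.
Each ordinal below $\gamma + \omega^\xi$ is at most $\gamma$ or at most some
$\gamma + \omega^\eta \cdot m$ with $\eta < \xi$.
So, by~(a)--(c), $\PA(L)$ contains $\Tot, K(\xi) \Rightarrow J(\xi)$.

Next, $\PA(L)$ contains $\Tot, K(\xi) \Rightarrow K(\xi + \omega^k)$ for each
$k \in \mathbb{N}$.
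The case $k = 0$ follows from the preceding sequent.
The case $k$ gives
\[
\Tot,\, K(\xi + \omega^k \cdot m) \Rightarrow K(\xi + \omega^k \cdot (m+1))\;,
\]
and the induction rule gives
$\Tot, K(\xi) \Rightarrow K(\xi + \omega^k \cdot m)$ with $m$ a variable.
This implies the case $k+1$.

Since $K(0)$ is valid, we obtain $\Tot \Rightarrow J(\omega^k)$.
Hence $\Tot \Rightarrow Q(\alpha,0)$ is in $\PA(L)$ for all
$\alpha \leq \omega^{\omega^k}$, and taking $i = 0$ yields $\BarS(C_\alpha)$.
\qed
\end{proof}

\section{The Dichotomy}
\label{DICHOTOMY}

The logics that define exclusion are treated first, and then all the others.

\subsection{Logics that define exclusion}

\begin{theorem}
\label{thm-good}
If $L$ defines exclusion, then $\PA(L) = \FI(L)$.
\end{theorem}
\begin{proof}
It suffices to show that every model $\mathbf{A}$ of $\PA(L)$ is fully
inductive.
The values taken in $\mathbf{A}$ by formulas with parameters form a subalgebra
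$S$.
Let $p$ be a polynomial of $S$ that is designated exactly on $S \setminus D$.
Each constant in $p$ is the value of a formula with parameters.
So for each formula $A$ there is a formula $A'$, with further parameters, that
is designated in $\mathbf{A}$ exactly where $A$ is not.
The definable relations are therefore closed under all classical first-order
operations, and it remains to show that $\mathbf{A}$ is inductive.

Let $B$ be $\forall x\, (A'(x) \vee A(x+1))$ and let $B'$ be
$\exists x\, (A(x) \wedge A'(x))$, with the parameters written as free
variables.
The sequent $B, A(x) \Rightarrow A(x+1), B'$ holds in every structure.
Hence $B, A(0) \Rightarrow A(x), B'$ belongs to $\PA(L)$ and holds in
$\mathbf{A}$.
For the chosen parameters, $B'$ is not designated, and $B$ is designated iff
the set defined by $A$ is closed under successor.
\qed
\end{proof}

\subsection{Logics that do not define exclusion}

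The core of the argument is a theorem about classical structures $(M,X)$, where
$M$ is a model of arithmetic and $X \subseteq M^2$.
A relation on $M$ is called \emph{positive} if it is defined in $(M,X)$ by a
positive formula with parameters.
An \emph{induction axiom} is the universal closure of an instance of the
classical induction schema.

\begin{theorem}
\label{thm-models}
\mbox{}
\begin{enumerate}
\item
Let $U$ be an arithmetically defined hereditary set of rank at least $\www$.
Then there is a pair $(M,X)$, with $M$ a model of true arithmetic, in which
$\BarS(U)$ fails and every positive subset of $M$ satisfies induction.
\item
Let $I$ be a finite set of induction axioms, possibly containing additional
predicate symbols.
Then there are an $\alpha < \ez$ and a pair $(M,X)$, with $M$ a model of true
arithmetic, in which $\BarS(C_\alpha)$ fails and $I$ is true under every
interpretation of those symbols by positive relations.
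\end{enumerate}
\end{theorem}
\begin{proof}
The proof occupies Appendix~\ref{MODELS}.
\qed
\end{proof}

\begin{theorem}
\label{thm-bad}
Suppose that $L$ does not define exclusion.
\begin{enumerate}
\item
If $U$ is an arithmetically defined hereditary set of rank at least $\www$,
then $\BarS(U) \notin \TA(L)$.
\item
Let $R$ be a finite set of rules that are sound for full induction.
Then, for some $\alpha < \ez$, the least theory that contains true arithmetic
and is closed under the instances of $R$ does not contain $\BarS(C_\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $S$, $\sqsubseteq$, $a_0$, and $a_1$ from Lemma~\ref{lem-order}.
The quantifiers are monotone in the following sense.
Let $W,W' \subseteq S$ be non-empty, with each element of $W$ below an element
of $W'$ and each element of $W'$ above an element of $W$.
Then $\inf W \sqsubseteq \inf W'$ and $\sup W \sqsubseteq \sup W'$.
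To see this, list pairs $w \sqsubseteq w'$ that cover both sets and use the
monotonicity of $\wedge$ and $\vee$.

Given $(M,X)$, let $\mathbf{A}$ be the structure on $M$ in which the symbol $X$
has the value $a_1$ on the set $X$ and $a_0$ elsewhere, and in which the other
additional predicate symbols have the constant value $\vf$.
All formulas take their values in $S$.
A bar sequent that fails in $(M,X)$ also fails in $\mathbf{A}$.

We claim that, for each formula $A$ of $L$ and each $v \in S$, some positive
formula $A_v$ expresses in $(M,X)$ that the value of $A$ in $\mathbf{A}$ is
$\sqsupseteq v$.
For an atom $X(t,t')$, the formula $A_v$ can be taken to be true, false, or the
atom itself, because $a_0 \sqsubseteq a_1$.
For the other atoms it is arithmetical.
For a connective $c$, take
\[
c(A^1,\ldots,A^r)_v \;=\;
\bigvee_{v \,\sqsubseteq\, c(u_1,\ldots,u_r)}
\bigl(A^1_{u_1} \wedge \cdots \wedge A^r_{u_r}\bigr)\;.
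\]
For the universal quantifier, with $W$ ranging over the non-empty subsets of
$S$, take
\[
(\forall x\, A)_v \;=\;
\bigvee_{v \,\sqsubseteq\, \inf W}
\Bigl(\bigl(\forall x \bigvee_{w \in W} A_w\bigr) \wedge
      \bigwedge_{w \in W} \exists x\, A_w\Bigr)\;.
\]
For the existential quantifier, replace $\inf$ by $\sup$.
In each case, one direction follows by monotonicity and the other by choosing
the actual values.
This proves the claim.
Since $S \cap D$ is upward closed, every definable relation of $\mathbf{A}$ is
positive.

For part~1, take $(M,X)$ from Theorem~\ref{thm-models}(1).
Then $\mathbf{A}$ is inductive and satisfies true arithmetic.
So it is a model of $\TA(L)$ in which $\BarS(U)$ fails.

For part~2, describe a structure classically by predicates $Y^v$, for $Y$ an
additional predicate symbol in $R$ and $v \in V$, meaning that $Y$ has the
value~$v$.
That a given sequent holds is a first-order sentence in these predicates.
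If all induction axioms in these predicates are true, then the structure is
fully inductive, the symbols not in $R$ being given constant values.
By compactness, there is a finite set $I_0$ of such axioms with the following
property: in every structure that satisfies $I_0$, each rule in $R$ whose
premises hold has a conclusion that holds.

Call $u,v \in S$ \emph{equivalent} if $u \sqsubseteq v \sqsubseteq u$, and
choose a representative of each equivalence class.
Using new predicate symbols $Y_v$, form $I$ from $I_0$ by replacing $Y^v$ with
\[
Y_v \wedge \bigwedge_{w \in S,\; w \not\sqsubseteq v} \neg Y_w
\]
if $v$ is a representative, and with $0 = 1$ otherwise.
When each $Y_w$ says that a certain value is $\sqsupseteq w$, the displayed
formula says that this value is equivalent to~$v$.
Take $\alpha$ and $(M,X)$ from Theorem~\ref{thm-models}(2).
It suffices to show that the sequents holding in $\mathbf{A}$ are closed under
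the instances of $R$.

Consider an instance whose premises hold in $\mathbf{A}$, and fix values for
the variables that do not occur in the rule.
We may assume that all side formulas on the left and none on the right are
designated.
Let $\mathbf{B}$ be the structure on $M$ in which each $Y$ takes the
representative of the value of $A_Y$ in $\mathbf{A}$.
By monotonicity, the value of each formula of the rule in $\mathbf{B}$ is
equivalent to the value of its substitution instance in $\mathbf{A}$.
So one is designated iff the other is, and the premises of the rule hold in
$\mathbf{B}$.
Interpreting each $Y_v$ by the positive relation $(A_Y)_v$ shows that
$\mathbf{B}$ satisfies $I_0$.
Hence the conclusion of the rule holds in $\mathbf{B}$, and the conclusion of
the instance is satisfied in $\mathbf{A}$.
\qed
\end{proof}

Theorems~\ref{thm-good} and~\ref{thm-bad} combine with
Propositions~\ref{prop-ranks}--\ref{prop-lower} to give the dichotomy.

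\begin{corollary}
\label{cor-dichotomy}
For every lattice-based logic $L$, the following are equivalent:
\begin{enumerate}
\item $L$ defines exclusion;
\item $\PA(L) = \FI(L)$;
\item $\BarS(\Hig) \in \PA(L)$;
\item $\FI(L)$ is the least theory closed under the instances of some finite
set of rules that are sound for full induction.
\end{enumerate}
If these conditions hold, then $\BarS(C_\alpha) \in \PA(L)$ for all
$\alpha < \ez$.
If they fail, then $\BarS(C_\alpha) \in \PA(L)$ iff
$\BarS(C_\alpha) \in \TA(L)$ iff $\alpha < \www$.
\end{corollary}

\section{Expansions of Belnap-Dunn Logic}
\label{EXPANSIONS}

For the expansions of $\BD$, the dividing condition can be read off from the
truth tables.
The \emph{information order} has $\vn$ as least element, $\vb$ as greatest
element, and $\vt$ and $\vf$ incomparable.

\begin{proposition}
\label{prop-four}
Let $L$ be an expansion of $\BD$ with finitely many four-valued connectives.
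Then $L$ does not define exclusion iff one of the sets $\{\vt,\vf,\vn\}$,
$\{\vt,\vf,\vb\}$, and $\{\vt,\vf,\vb,\vn\}$ is a subalgebra on which all
connectives are monotone in the information order.
\end{proposition}
\begin{proof}
The if part follows from Lemma~\ref{lem-order}.
For the only if part, take $S$, $\sqsubseteq$, $a_0$, and $a_1$ from that
lemma.
Because $S \cap D$ is upward closed and $\neg$ is monotone, $\sqsubseteq$ is
contained in the information order.
So $(a_0,a_1)$ is $(\vn,\vb)$, $(\vn,\vt)$, or $(\vf,\vb)$.
\begin{itemize}
\item
From $\vn \sqsubseteq \vb$ we get $\vn \sqsubseteq \vt$ by joining with $\vn$.
\item
From $\vn \sqsubseteq \vt$ we get $\vn \sqsubseteq \vf$ by negation.
If $\vb \in S$, joining with $\vb$ then gives $\vt \sqsubseteq \vb$, and
negation gives $\vf \sqsubseteq \vb$.
\item
From $\vf \sqsubseteq \vb$ we get $\vt \sqsubseteq \vb$ by negation and, if
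$\vn \in S$, $\vn \sqsubseteq \vt$ by joining with~$\vn$.
\end{itemize}
Hence $S$ is one of the three sets and $\sqsubseteq$ is the information order
on it.
\qed
\end{proof}
Thus $\BD$ does not define exclusion, and this does not change if constants for
$\vb$ and $\vn$ and the meet and join of the information order are added.
K3 and LP do not define exclusion either, by Lemma~\ref{lem-order}.
On the other hand, it is enough to add to $\BD$ the connective that maps $\vt$
and $\vf$ to $\vt$ and the other values to~$\vf$.

The question posed in Section~\ref{INTRO} can now be answered.

\begin{corollary}
\label{cor-BD}
The implication-free sequent $\BarS(\Hig)$ belongs to $\PA(\BDi)$, but not to
$\TA(\BD)$, $\TA(\mathrm{K3})$, or $\TA(\mathrm{LP})$.
Moreover, no finite set of rules of $\BD$ that are sound for full induction
yields all implication-free members of $\PA(\BDi)$, even together with true
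arithmetic.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm-good} and Proposition~\ref{prop-full}, $\PA(\BDi)$ contains
$\BarS(\Hig)$ and all $\BarS(C_\alpha)$.
Now apply Proposition~\ref{prop-ranks} and Theorem~\ref{thm-bad}.
\qed
\end{proof}

\section{Concluding Remarks}
\label{CONCLUSIONS}

The implication connective of $\BDi$ has been shown to be needed for inductive
proofs of statements in which it does not occur.
This supports the choice of $\BDi$ over $\BD$ on grounds other than those given
in~\cite{Mid23}.
It does not single out $\BDi$, since every lattice-based logic that defines
exclusion recovers full induction.

The results relate to earlier work as follows:
\begin{itemize}
\item
for theories of truth, the loss of transfinite induction without a conditional
is known from~\cite{HH06,HN18}; here the loss is exhibited by a single sequent
about an unconstrained predicate, and it persists over true arithmetic and
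under every finite set of rules that are sound for full induction;
\item
P\v{r}enosil~\cite{Pre21} classifies the expansions of propositional $\BD$ by
properties from abstract algebraic logic, with subalgebras and the information
order in a central role; Proposition~\ref{prop-four} uses the same notions to
classify them by the strength of induction;
\item
the ranks used here resemble those used for dominating-function forcing
in~\cite{BD85}, the operation $\beta[n]$ is a norm-based descent in the style
of~\cite{BCW94}, and the use of non-standard ordinals to build models goes back
to the work on indicators and large sets~\cite{KP77,KS81};
\item
approximating positive formulas by ordinal stages is familiar from asymmetric
interpretations of theories of truth~\cite{Can89}.
\end{itemize}

Two questions are left open.
The first is whether the infinitely many rules of transfinite induction up to
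the ordinals below $\ez$ together yield all of $\FI(\BD)$.
The second is whether finitely many rules can yield all of $\FI(\BD)$ if they
are only required to be sound in the structures on $\mathbb{N}$.

\appendix

\section{Proof of Theorem~\ref{thm-models}}
\label{MODELS}

All logic in this appendix is classical.
Positive sentences are first approximated by hereditary sets in the standard
model.
The function $g$ is then built in a non-standard model whose ordinals have been
divided into small and large ones.
The two parts of the theorem come from two choices of this division.

\subsection{Approximations in the standard model}

\begin{lemma}
\label{lem-rank}
Let $U$ and $H$ be hereditary, and let $\beta$ and $\delta$ be ordinals.
\begin{enumerate}
\item
$U^\beta$ is hereditary.
\item
$(U \cup H)^\beta = U^\beta \cup H^\beta$ and
$(U \cap H)^\beta = U^\beta \cap H^\beta$.
\item
If $s \in U^\beta$ and $s \notin H^{\delta+\beta}$, then some extension of $s$,
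possibly $s$ itself, lies in $U \setminus H^\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on $\beta$.

For part~1, let $s \in U^\beta \setminus U$, $|t| \geq |s|$, and $t_i \leq s_i$
for all $i < |s|$.
If $|t| = |s|$, apply the induction hypothesis to $s \cat n$ and $t \cat n$ for
each $n$.
If $|t| > |s|$, apply it to $s \cat t_{|s|}$ and $t$.

For part~2, one inclusion of each equation follows by monotonicity.
Let $s \in (U \cup H)^\beta$ with $s \notin U \cup H$.
By the induction hypothesis, each $s \cat n$ lies in
$\bigcup_{\gamma<\beta} U^\gamma$ or in $\bigcup_{\gamma<\beta} H^\gamma$.
One of these sets contains $s \cat n$ for infinitely many $n$, and hence for
all $n$ by part~1.
So $s \in U^\beta \cup H^\beta$.
Now let $s \in U^\beta \cap H^\beta$ with $s \notin U \cap H$.
Then $\beta > 0$, and each $s \cat n$ lies in $U^\gamma \cap H^{\gamma'}$ for
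some $\gamma,\gamma' < \beta$; if $s \in U$, take $\gamma = 0$, and likewise
for $H$.
Apply the induction hypothesis to $\max(\gamma,\gamma')$.

For part~3, take $s$ itself if $s \in U$.
Otherwise, choose $n$ such that $s \cat n$ lies in no $H^\gamma$ with
$\gamma < \delta + \beta$.
We have $s \cat n \in U^{\beta'}$ for some $\beta' < \beta$, and
$s \cat n \notin H^{\delta+\beta'}$.
So the induction hypothesis applies to $s \cat n$.
\qed
\end{proof}
The equation for unions is the essential use of heredity.
It says that finitely many sets can be avoided together for as long as each can
be avoided separately.

A positive sentence containing $X$ is \emph{disjunctive} if its main symbol is
$\vee$ or $\exists$, and \emph{conjunctive} if it is $\wedge$ or $\forall$.
Its \emph{components} are its two immediate subsentences or its numerical
instances.
For each positive sentence $\varphi$ and ordinal $\beta$, define a set
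$[\varphi]_\beta$ of sequences:
\begin{itemize}
\item
if $\varphi$ is arithmetical, then $[\varphi]_\beta$ consists of all sequences
if $\varphi$ is true and is empty otherwise;
\item
if $\varphi$ is an atom $X(t,t')$ and the values of $t$ and $t'$ are $i$ and
$y$, then $[\varphi]_\beta = \{s \mid i < |s| \text{ and } s_i \leq y\}$;
\item
if $\varphi$ is disjunctive, then
$[\varphi]_\beta = \bigcup_\psi\, [\psi]_\beta$;
\item
if $\varphi$ is conjunctive, then
$[\varphi]_\beta = \bigcap_\psi\, ([\psi]_\beta)^\beta$.
\end{itemize}
Here $\psi$ ranges over the components of $\varphi$.
The sets $[\varphi]_\beta$ are hereditary and increase with $\beta$.
Let $\cost(\varphi,s)$ be the least $\beta$ with
$s \in ([\varphi]_\beta)^\beta$, or $\infty$ if there is none.

Let $U_0,U_1,\ldots$ enumerate a family of hereditary sets that contains all
sets $[\varphi]_\beta$ and all arithmetically definable hereditary sets, and is
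closed under finite unions and intersections.
Its members are called \emph{listed} sets and are represented by their indices.
Let $\Std$ be the standard model of arithmetic expanded with the ternary
relations $s \in (U_e)^\beta$ and $U_e = [\varphi]_\beta$.
The functions $\rk$ and $\cost$ are definable in $\Std$.
Lemma~\ref{lem-rank} for listed sets, with part~2 extended to finite families,
is expressed by first-order sentences true in $\Std$.
So are the clauses above, the first one separately for each arithmetical
formula.

\subsection{Conditions}

Let $M$ be an elementary extension of $\Std$.
Ordinals, sequences, sentences, and listed sets are now meant in the sense of
$M$.
A set is \emph{$M$-finite} if it is coded by an element of $M$.

\begin{sdef}
A \emph{division} of $M$ declares each ordinal \emph{small} or \emph{large},
and declares $\infty$ large, in such a way that:
\begin{enumerate}
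\item[(D1)]
every small ordinal is below every large one;
\item[(D2)]
for each large $\mu$, there is a large ordinal $\delta$ with
$\delta + \delta < \mu$;
\item[(D3)]
the large members of each $M$-finite set of ordinals form an $M$-finite set.
\end{enumerate}
\end{sdef}
All ordinals below $\omega$ in $M$ are small.
Otherwise there would be a least large one by~(D3), contradicting~(D2).

Fix a division.

\begin{sdef}
A \emph{condition} is a pair $(s,H)$ of a sequence and a listed set such that
$\rk(H,s)$ is large.
A condition $(t,H')$ \emph{extends} $(s,H)$ if $t$ extends $s$ and
$H \subseteq H'$.
It \emph{settles} $a \in M$ if $|t| > a$ and:
\begin{enumerate}
\item[(S1)]
for each $e \leq a$, either $t \in U_e$ or $U_e \subseteq H'$;
\item[(S2)]
there are an $M$-finite set $P$, a small ordinal $\beta$, and a large ordinal
$\eta$ such that, for each positive sentence $\varphi$ with code at most $a$:
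\begin{itemize}
\item
if $\varphi \in P$, then $t \in [\varphi]_\beta$;
\item
if $\varphi \notin P$, then $[\varphi]_\eta \subseteq H'$;
\item
if $\varphi \notin P$ and $\varphi$ is conjunctive, then also
$[\psi]_\eta \subseteq H'$ for some component $\psi$ of $\varphi$.
\end{itemize}
\end{enumerate}
\end{sdef}

\begin{lemma}
\label{lem-settle}
For each $a \in M$, every condition has an extension that settles~$a$.
\end{lemma}
\begin{proof}
Let $(s,H)$ be a condition.
Below, $e$ ranges over the numbers up to $a$ and $\varphi$ over the positive
sentences with code up to $a$.
Consider the $M$-finite set consisting of the finite ordinal $a+1$ and the
values $\rk(H,s)$, $\rk(U_e,s)$, and $\cost(\varphi,s)$.
By~(D3), it has a greatest small member $\beta$ and a least large member $\mu$.
By~(D2), there is a large $\delta$ such that $\eta = \delta + \delta$ is below
$\mu$.
Thus each of the values considered is either at most $\beta$ or greater than
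$\eta$.
The remaining choices are definable in $M$ from $\beta$ and $\delta$, without
reference to the division.

Let $P = \{\varphi \mid \cost(\varphi,s) \leq \beta\}$.
Let $U$ be the intersection of the set $\{t \mid |t| > a\}$, the sets $U_e$
with $\rk(U_e,s) \leq \beta$, and the sets $[\varphi]_\beta$ with
$\varphi \in P$.
By Lemma~\ref{lem-rank}(2), $s \in U^\beta$.

If $\varphi \notin P$, then $s \notin ([\varphi]_\eta)^\eta$, and in particular
$s \notin [\varphi]_\eta$.
If $\varphi$ is moreover conjunctive, it therefore has a component $\psi$ with
$s \notin ([\psi]_\eta)^\eta$; choose the one with the least code.
Let $H'$ be the union of $H$, the sets $U_e$ with $\rk(U_e,s) > \beta$, the
sets $[\varphi]_\eta$ with $\varphi \notin P$, and the sets $[\psi]_\eta$ for
the chosen components.
By Lemma~\ref{lem-rank}(2), $s \notin (H')^\eta$.

Since $\delta + \beta < \eta$, Lemma~\ref{lem-rank}(3) gives an extension $t$
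of $s$ in $U \setminus (H')^\delta$.
Then $\rk(H',t) > \delta$ is large.
So $(t,H')$ is a condition, and it settles $a$ by the choice of $U$ and $H'$.
\qed
\end{proof}

\subsection{Truth of positive sentences}

A \emph{run} is a set of conditions, any two of which are comparable under
extension, such that each $a \in M$ is settled by one of them.
The union of the sequences in a run is a function $g : M \to M$ whose initial
segments are sequences of $M$.
We say that $g$ \emph{meets} a set if one of its initial segments belongs to
that set.
Put
\[
X = \{(i,y) \mid g(i) \leq y\}\;.
\]

\begin{lemma}
\label{lem-truth}
Let $g$ and $X$ be obtained from a run.
\begin{enumerate}
\item
If $(s,H)$ is in the run and $\beta$ is small, then $g$ does not meet
$H^\beta$.
\item
If $U$ is listed, $\beta$ is small, and $g$ meets $U^\beta$, then $g$ meets
$U$.
\item
Let $\varphi$ be a standard positive formula with numerals of $M$ substituted
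for its free variables.
Then $\varphi$ is true in $(M,X)$ iff $g$ meets $[\varphi]_\beta$ for some
small $\beta$.
\item
Every positive subset of $M$ satisfies induction.
\item
If $(\langle\rangle,U)$ is in the run, with $U$ an arithmetically defined
hereditary set, then $\BarS(U)$ fails in $(M,X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part~1, suppose that $g$ meets $H^\beta$.
Then $t \in H^\beta \subseteq (H')^\beta$ for some extension $(t,H')$ of
$(s,H)$ in the run.
So $\rk(H',t)$ is small, which is impossible.

For part~2, apply~(S1) to a condition $(t,H')$ in the run that settles an index
of $U$.
The alternative $U \subseteq H'$ is excluded by part~1, so $t \in U$.

Part~3 is proved by induction on the standard formula.
The arithmetical case follows from the elementarity of $M$.
The atomic and disjunctive cases are immediate from the definitions.
Let $\varphi$ be conjunctive.
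If $g$ meets $[\varphi]_\beta$ with $\beta$ small, then it meets
$([\psi]_\beta)^\beta$ for every component $\psi$.
By part~2 it meets $[\psi]_\beta$, so every component is true by the induction
hypothesis.
Conversely, suppose that $g$ meets no $[\varphi]_\beta$ with $\beta$ small.
Apply~(S2) to a condition $(t,H')$ in the run that settles the code of
$\varphi$.
Then $\varphi \notin P$, so $[\psi]_\eta \subseteq H'$ for some component
$\psi$ and some large $\eta$.
By part~1, $g$ does not meet $[\psi]_\eta$, which contains $[\psi]_\beta$ for
all small $\beta$.
So $\psi$ is false by the induction hypothesis, and hence $\varphi$ is false.

For part~4, let $\varphi(x)$ be a positive formula with parameters and let
$b \in M$.
Choose $a$ above the codes of all $\varphi(d)$ with $d \leq b$, and take $P$
from a condition in the run that settles $a$.
By parts~1 and~3, for $d \leq b$, $\varphi(d)$ is true iff $\varphi(d) \in P$.
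So $\{d \leq b \mid \varphi(d) \text{ is true}\}$ is $M$-finite.
If the set defined by $\varphi$ contains $0$ and is closed under successor,
induction in $M$ therefore shows that it contains~$b$.

For part~5, note that $\Tot$ is true.
If $s \in U$ and $g(i) \leq s_i$ for all $i < |s|$, then $g$ meets $U$ because
$U$ is hereditary.
This contradicts part~1.
\qed
\end{proof}

\subsection{The first part of the theorem}

Let $M$ be a countable non-standard elementary extension of $\Std$, let
$c \in M$ be non-standard, and let $(F_j)_{j \in \mathbb{N}}$ enumerate the
$M$-finite sets of ordinals.
We choose ordinals $\lambda_j$ and put $\mu_j = \lambda_j + \omega^{c-j}$.
Let $\lambda_0 = 0$, and let
$\lambda_{j+1} = \lambda_j + \omega^{c-j-1} \cdot m$, where $m \in M$ is such
that the closed interval from $\lambda_{j+1}$ to $\mu_{j+1}$ is disjoint from
$F_j$.
Such an $m$ exists because each member of $F_j$ rules out at most two values
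of $m$.
The intervals are nested and the $\mu_j$ are strictly decreasing.

Declare $\beta$ large iff $\beta \geq \omega^{\mu_j}$ for some $j$.
Then~(D1) is clear, and~(D2) holds because
$\omega^{\mu_{j+1}} \cdot 2 < \omega^{\mu_j}$.
For~(D3), let $F$ be $M$-finite and let $F_j$ be the set of leading exponents
of the non-zero members of $F$.
Each of these exponents is either above $\mu_{j+1}$ or below $\lambda_{j+1}$,
and in the latter case it is below all $\mu_i$.
So the large members of $F$ are those that are at least $\omega^{\mu_{j+1}}$,
and they form an $M$-finite set.

We have $\omega^{\mu_0} = \omega^{\omega^c} < \www$.
So $(\langle\rangle,U)$ is a condition if $U$ has rank at least $\www$.
Because $M$ is countable, repeated use of Lemma~\ref{lem-settle} gives a run
that starts with this condition.
Parts~4 and~5 of Lemma~\ref{lem-truth} now yield
Theorem~\ref{thm-models}(1).
\qed

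\subsection{The second part of the theorem}

Here the run has to be definable in a structure that satisfies a prescribed
amount of induction.
Such a structure is provided by the classical ordinal analysis of arithmetic.
Let $Z$ be a new unary predicate symbol.

\begin{lemma}
\label{lem-base}
Let $I'$ be a finite set of induction axioms in the language of $\Std$ with
$Z$.
Then there are a standard $\alpha < \ez$, an elementary extension $M$ of
$\Std$, and a set $Z \subseteq M$ such that $(M,Z)$ satisfies $I'$ and
$\{\xi < \alpha \mid \xi \notin Z\}$ is non-empty and has no least element.
\end{lemma}
\begin{proof}
Consider the one-sided calculus with the $\omega$-rule for the sentences of
this language.
Its axioms are the finite sets that contain a true literal of $\Std$, or both
$Z(t)$ and $\neg Z(t')$ for terms with the same value.
Let $\mathrm{TI}(\alpha)$ express transfinite induction below $\alpha$ for $Z$.
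We use the standard embedding, cut-elimination, and boundedness theorems
(see~\cite[Chs.~5--7]{Poh09}), whose proofs are unaffected by the additional
interpreted relation symbols:
\begin{enumerate}
\item[(i)]
logically valid finite sets of sentences and true sentences of $\Std$ have
cut-free derivations of finite height, and each conjunction of induction axioms
has one of height below $\omega \cdot 2$;
\item[(ii)]
a derivation of height $\gamma$ whose cut formulas have rank below
$r \in \mathbb{N}$ can be turned into a cut-free one whose height is at most
the result of applying $\xi \mapsto 2^\xi$ to $\gamma$ in all $r$ times;
\item[(iii)]
if $\mathrm{TI}(\alpha)$ has a cut-free derivation of height $\gamma$, then
$\alpha \leq 2^\gamma$.
\end{enumerate}
Let $B$ be the conjunction of $I'$, and suppose that $\mathrm{TI}(\alpha)$
follows from $B$ and the theory of $\Std$.
By compactness, (i), and~(ii), the set $\{\neg B,\mathrm{TI}(\alpha)\}$ has a
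cut-free derivation of finite height.
A cut on $B$ gives a derivation of $\mathrm{TI}(\alpha)$ of height below
$\omega \cdot 2$, with a cut rank that depends only on $I'$.
By~(ii) and~(iii), $\alpha$ is bounded by an ordinal below $\ez$ that depends
only on $I'$.
For any greater $\alpha$, the theory of $\Std$ is thus consistent with $B$ and
$\neg \mathrm{TI}(\alpha)$.
Every model of this theory is an elementary extension of $\Std$, since all
elements of $\Std$ are named by numerals.
\qed
\end{proof}

Now let $I$ be as in Theorem~\ref{thm-models}(2).
We describe a construction in an arbitrary $(M,Z)$ of the kind provided by
Lemma~\ref{lem-base}, and collect the induction axioms that it needs.
The ordinal $\alpha$ and the initial condition are treated as parameters, so
these axioms do not depend on $\alpha$.

Declare $\beta$ large iff $\beta \geq \omega^\xi$ for some $\xi < \alpha$ with
$\xi \notin Z$.
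Then~(D1) holds, and~(D2) holds because there is no least such $\xi$.
Property~(D3) follows from one induction axiom, by induction on the size of the
$M$-finite set.
Since $\omega^\alpha$ is large, $p_0 = (\langle\rangle,C_{\omega^\alpha})$ is a
condition by Proposition~\ref{prop-ranks}.

The statement that $q$ is a condition that extends $p$ and settles $a$ is a
fixed formula of the language of $(M,Z)$.
By Lemma~\ref{lem-settle} and a second induction axiom, there is a least such
$q$ for each condition $p$ and each $a$.
By a third induction axiom, for each $b \in M$ there is a coded sequence
$p_0,\ldots,p_b$ in which each $p_{a+1}$ is the least condition that extends
$p_a$ and settles $a$.
By induction in $M$, any two such sequences agree where both are defined, and
later terms extend earlier ones.
So the $p_a$ form a run, and this run is defined by a fixed formula.

It follows that the following is also a fixed formula $\mathrm{Tr}(e,z)$ of the
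language of $(M,Z)$:
\begin{quote}
$g$ meets $[\varphi]_\beta$ for some small $\beta$, where $\varphi$ results
from the formula with code $e$ by substituting the numerals of the entries of
$z$ for its free variables.
\end{quote}
By Lemma~\ref{lem-truth}(3), every positive relation of $(M,X)$ has the form
\[
\{(d_1,\ldots,d_r) \mid \mathrm{Tr}(e,\langle d_1,\ldots,d_r \rangle)\}
\]
for some $e \in M$.
In the axioms of $I$, replace each atom $Y(t_1,\ldots,t_r)$, with $Y$ an
additional predicate symbol, by
$\mathrm{Tr}(e_Y,\langle t_1,\ldots,t_r \rangle)$, where $e_Y$ is a new
parameter.
This gives finitely many further induction axioms.

Let $I'$ consist of all the induction axioms collected, and apply
Lemma~\ref{lem-base}.
In the resulting pair $(M,X)$, the set $I$ is true under every interpretation
of its additional predicate symbols by positive relations.
By Lemma~\ref{lem-truth}(5), $\BarS(C_{\omega^\alpha})$ fails in $(M,X)$.
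Since $\omega^\alpha < \ez$, this proves Theorem~\ref{thm-models}(2).
\qed

\end{document}
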